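# SLOW CONVERGENCE CAUSED BY VARIABLE METRICS IN A METHOD OF CENTERS FOR INEQUALITY CONSTRAINED MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper determines how far the linear rate estimate of [Kiwiel 1981] can be improved. Kiwiel's algorithm minimizes $f_0(x)$ subject to $f(x)\le 0$, where $f_0$ and $f$ are maxima of finitely many smooth functions. It is a method of centers [Huard 1968; Pironneau and Polak 1972] whose directions are computed in a variable metric $A_k$, with $\gamma_1I\preceq A_k\preceq\gamma_2I$. Kiwiel leaves the choice of $A_k$ open and suggests quasi-Newton updates.

We consider feasible iterates on convex $C^2$ problems satisfying Slater's condition. At the solution, $M$ bounds the Hessians of the problem functions from above, $m>0$ bounds the Hessian of the Lagrangian from below, and $\lambda$ bounds the normalized multiplier of the objective from below. We assume $m\le\gamma_1$ and use Armijo's rule with a parameter $\varepsilon\le1/2$. If the objective error has root convergence factor $\rho$, then $T=1/(1-\rho)$ measures the number of iterations needed to reduce it by a fixed factor. Kiwiel's Theorem 6.4 gives

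$$T=O\Big(\Gamma\cdot\frac{\gamma_2}{m}\cdot\frac1\lambda\Big),\qquad \Gamma=\max\{1,M/\gamma_1\}.\tag{1.1}$$

We show that the worst case is governed by

$$\Theta=\Gamma\Big(\frac{\gamma_2}{m}+\frac1\lambda+\omega\,\frac{\gamma_2-\gamma_1}{m\lambda}\Big),\qquad 
\omega=\min\Big\{1-\frac{\gamma_1}{\gamma_2},\ \Big(\frac{M}{2\gamma_1}-1\Big)^{+}\Big\}.\tag{1.2}$$

For all such parameters there is an example with $T\ge\Theta/88$, having one constraint, at most three variables and metrics of period two. Conversely, $T\le16\Theta/\varepsilon$ if the multiplier of the objective is unique. Uniqueness is not needed when $\gamma_1\le M/4$, $\gamma_1>M$ or $\gamma_1=\gamma_2$.

Thus (1.1) is sharp in all five parameters when $2\gamma_1\le\gamma_2$ and $4\gamma_1\le M$. In this range our examples also work with exact line searches. The product of $1/m$ and $1/\lambda$ is caused by the variation of the metric: its coefficient in (1.2) is positive exactly when $\gamma_1<\min\{\gamma_2,M/2\}$. For instance, let $M=4$ and $m=\lambda$. The choice $A_k=I$ gives $T=O(1/\lambda)$, whereas two alternating matrices with eigenvalues in $[1,2]$ can give $T$ of order $1/\lambda^2$.

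We prove two further results. The product can occur even when uniformly bounded and uniformly positive definite metrics satisfy the secant equation for Kiwiel's quasi-Newton data. It disappears, for every sequence of metrics within the given bounds, after a small change in the line search test.

Kiwiel's proof extends that of [Pironneau and Polak 1972]. Other rate analyses of this family include [Chaney 1976; Wiest and Polak 1990]. Level set methods are also analyzed by multiplying an outer iteration count, which depends on the slope of a value function, by an inner count [Lin et al. 2020]. Matrix-weighted direction finding remains in use [Cawood and Kostreva 1994; Li and Milz 2026]. We know of no earlier result showing that variation of the metric forces the product, or locating the threshold for this effect. Our lower bounds concern this algorithm only; for the oracle complexity of smooth constrained problems see [Zhang and Lan 2022].

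The problem and the algorithm are described in paras. 2 and 3. Para. 4 contains basic estimates, para. 5 the examples, and para. 6 the upper bounds.

We write $\langle x,y\rangle_A=\langle Ax,y\rangle$, $|x|_A^2=\langle x,x\rangle_A$ and $t^+=\max\{t,0\}$. Primes denote derivatives, and $\oplus$ forms block diagonal matrices.

## 2. PROBLEM STATEMENT

The problem is

$$\min f_0(x)\ \text{ s.t. } f(x)\le0,\qquad f_0=\max_{j\in J_0}g_j,\quad f=\max_{j\in J_c}g_j,\tag{2.1}$$

where $J_0,J_c$ are disjoint, finite and nonempty, and the $g_j:R^N\to R$ are convex and $C^2$.

A *multiplier vector* at a solution $\hat x$ is a vector $\mu\ge0$ with $\sum\mu_j=1$ and $\sum\mu_jg_j'(\hat x)=0$. It must vanish outside the indices $j\in J_0$ with $g_j(\hat x)=f_0(\hat x)$ and $j\in J_c$ with $g_j(\hat x)=0$. Let $\Lambda$ be the set of these vectors, and put $\mu^0=\sum_{j\in J_0}\mu_j$.

We fix parameters
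$$0<m\le\min\{M,\gamma_1\},\qquad\gamma_1\le\gamma_2,\qquad0<\lambda<1,\qquad0<\varepsilon\le1/2 .$$
The class $\mathcal P(m,M,\lambda)$ consists of the problems for which

i) the solution $\hat x$ is unique, and $f(x)<0$ for some $x$;

ii) $g_j''(\hat x)\preceq MI$ for all $j$;

iii) $\sum_j\mu_jg_j''(\hat x)\succeq mI$ and $\mu^0\ge\lambda$ for all $\mu\in\Lambda$.

These conditions follow from those of [Kiwiel 1981, para. 6]. By i) and convexity, the sets $\{f\le0,\ f_0\le t\}$ are compact. For $\mu\in\Lambda$ the point $\hat x$ minimizes $\sum\mu_jg_j$, so

$$-(1-\mu^0)f(x)\le\mu^0[f_0(x)-f_0(\hat x)]\qquad\text{for all }x.\tag{2.2}$$

## 3. DIRECTION FINDING PROBLEM AND ALGORITHM

As in Kiwiel's Theorem 6.4, we omit his optional direct prediction step and suppose that a feasible point has been reached. We call it $x^0$.

Put $g_j^k=g_j-f_0(x^k)$ for $j\in J_0$ and $g_j^k=g_j$ for $j\in J_c$. The improvement function is $\phi_k=\max_jg_j^k$. The activity set is $I_k=\{j:g_j^k(x^k)\ge-\delta^k\}$, where $\delta^k\ge\underline\delta>0$. Given a symmetric $A_k$ with spectrum in $[\gamma_1,\gamma_2]$, let $(p^k,\beta^k)$ solve

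$$\min\ \beta+\tfrac12|p|_{A_k}^2\quad\text{s.t.}\quad g_j^k(x^k)+\langle g_j'(x^k),p\rangle\le\beta,\quad j\in I_k.\tag{3.1}$$

Let $\mu^k$ be a multiplier vector of (3.1), extended by zeros. Its components are nonnegative and sum to one. Define
$$\lambda_k=\sum_{j\in J_0}\mu_j^k,\qquad w_k=-\sum_j\mu_j^kg_j^k(x^k),\qquad P_k=|p^k|_{A_k}^2,$$
and the error and truncated slack
$$e_k=f_0(x^k)-f_0(\hat x),\qquad s_k=\min\{-f(x^k),\underline\delta/2\}.$$
The optimality conditions for (3.1) and the definitions give

$$A_kp^k=-\sum_j\mu_j^kg_j'(x^k),\qquad-\beta^k=P_k+w_k,\qquad w_k\ge(1-\lambda_k)s_k\ge0.\tag{3.2}$$

If $\beta^k=0$, then $x^k=\hat x$ and the algorithm stops. Otherwise $x^{k+1}=x^k+\alpha_kp^k$. *Armijo's rule* takes for $\alpha_k$ the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$\phi_k(x^k+tp^k)\le\varepsilon t\beta^k.\tag{3.3}$$

We also introduce a *guarded rule*. With $\theta^k=\beta^k+P_k/2$, it replaces (3.3) by

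$$f_0(x^k+tp^k)-f_0(x^k)\le t\theta^k,\qquad f(x^k+tp^k)\le-(1-t)s_k+t\theta^k.\tag{3.4}$$

Since $\theta^k\le\beta^k/2$, (3.4) implies (3.3). Both rules therefore keep the iterates feasible and give

$$e_{k+1}\le e_k-\varepsilon\alpha_k|\beta^k|.\tag{3.5}$$

A *run* is an infinite sequence generated with one of these rules. We put $\rho=\limsup e_k^{1/k}$ and $T=1/(1-\rho)$.

## 4. CONVERGENCE

For Armijo's rule the first lemma is essentially due to Kiwiel. We prove it for both rules.

**LEMMA 4.1**

In every run on a problem of $\mathcal P(m,M,\lambda)$, we have $x^k\to\hat x$, $p^k\to0$, $\beta^k\to0$ and $\operatorname{dist}(\mu^k,\Lambda)\to0$.

*Proof.* The iterates lie in a compact set, so $p^k$ and $\beta^k$ are bounded by (3.2). Let $\bar M$ bound all the Hessians on a ball containing the segments $[x^k,x^k+p^k]$. For $j\in I_k$ and $t\in[0,1]$, (3.1) and Taylor's formula give

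$$g_j^k(x^k+tp^k)\le(1-t)g_j^k(x^k)+t\beta^k+\tfrac12\bar Mt^2|p^k|^2.\tag{4.1}$$

If $t\le\gamma_1/\bar M$, the last two terms sum to at most $t\theta^k$. For $j\notin I_k$ the left side is at most $-\underline\delta+O(t)$, uniformly in $k$. Hence (3.4) holds on an interval $(0,t_0]$ independent of $k$, and the steps are bounded away from zero.

By (3.5), $\beta^k\to0$, so $p^k\to0$ and $w_k\to0$. By (3.2), every accumulation point of $(x^k,\mu^k)$ satisfies the Fritz John conditions. Convexity and i) show that it lies in $\{\hat x\}\times\Lambda$. ∎

**LEMMA 4.2**

Suppose in addition that the inequalities in ii) and iii) are strict. Then for all large $k$, every $t\in(0,1/\Gamma]$ satisfies (3.4), and

$$\alpha_k\ge1/(2\Gamma),\qquad\lambda_k\ge\lambda,\tag{4.2}$$

$$\langle A_kp^k,\hat x-x^k\rangle\ge\lambda_ke_k-w_k+\tfrac m2|\hat x-x^k|^2.\tag{4.3}$$

If $f(\hat x)=0$, then also

$$s_{k+1}\ge(1-\alpha_k\lambda_k)s_k+\alpha_k\big(P_k-\tfrac M2|p^k|^2\big).\tag{4.4}$$

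*Proof.* By Lemma 4.1, for large $k$ the inequalities in (3.1) hold at $(p^k,\beta^k)$ for $j\notin I_k$ as well. Thus (4.1) eventually holds for all $j$ with $\bar M=M$. This gives the assertions about the steps.

Since $\mu^k$ approaches $\Lambda$, eventually $\lambda_k\ge\lambda$, and $G=\sum\mu_j^kg_j^k$ satisfies $G''\succeq mI$ on $[x^k,\hat x]$. Now (4.3) follows from
$$G(x^k)=-w_k,\qquad G'(x^k)=-A_kp^k,\qquad G(\hat x)\le-\lambda_ke_k .$$

If $f(\hat x)=0$, then $s_k=-f(x^k)$ for large $k$, and (4.1) gives
$$s_{k+1}\ge(1-\alpha_k)s_k+\alpha_k|\beta^k|-\tfrac M2\alpha_k^2|p^k|^2.$$
Using (3.2) and $\alpha_k\le1$, we obtain (4.4). ∎

Strictness can be arranged by arbitrarily small changes in $m$, $M$ and $\lambda$.

## 5. SLOW CONVERGENCE

In our main example the iterates cross back and forth along a short chord of an elongated level set of the Lagrangian. The Lagrangian then hardly decreases, and the slack in the constraint never builds up.

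The first lemma produces exact runs from a linear orbit. Symmetric cycles have been used for lower bounds on other methods, e.g., in [Goujaud et al. 2023].

Let $\alpha\in\{1,\frac12,\frac14,\dots\}$. For $\sqrt{1-\alpha\lambda}<q<1$ put

$$\sigma=1-q^2,\qquad c=\frac{\alpha}{\alpha\lambda-\sigma},\qquad\zeta=\frac{1-q}2+\frac{(1-\lambda)\sigma c}{4q}.\tag{5.1}$$

Let $H$ be symmetric with $mI\preceq H\preceq MI$, let $U$ be an orthogonal matrix commuting with $H$, and let $\bar v$ satisfy

$$|\bar v|_H=1,\qquad\langle\bar v,U\bar v\rangle_H=1-2\zeta.\tag{5.2}$$

For $x=(v,u)$ with $u\in R$, define
$$h(v)=\tfrac12|v|_H^2,\qquad\psi(t)=\frac{\sqrt{1+m^2c^2t^2}-1}{mc^2},\qquad L(x)=h(v)+\psi(u-ch(v)),$$

$$f_0(x)=L(x)+(1-\lambda)u,\qquad f(x)=L(x)-\lambda u.\tag{5.3}$$

For $\xi>0$ let
$$v^k=\xi q^kU^k\bar v,\qquad x^k=(v^k,\,ch(v^k)),\qquad p^k=(x^{k+1}-x^k)/\alpha .$$

**LEMMA 5.1**

The functions (5.3) are analytic and strictly convex. They define a problem of $\mathcal P(m,M,\lambda)$ with $\hat x=0$ and $\Lambda=\{(\lambda,1-\lambda)\}$.

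Suppose that $f(x^0)\ge-\underline\delta$ and that the metrics satisfy

$$A_kp^k=-(Hv^k,\ \lambda_k-\lambda)\quad\text{for some }\lambda_k\in[0,1].\tag{5.4}$$

Then $\{x^k\}$ is an Armijo run with $e_{k+1}=(1-\sigma)e_k$. Moreover, $x^{k+1}$ is the unique minimizer of $\phi_k$ on the search line.

*Proof.* We have $\psi\ge0$, $\psi(0)=\psi'(0)=0$, $\psi''(0)=m$, $\psi''>0$ and $|c\psi'|<1$. With $\ell=(-cHv,1)$,
$$L''=(1-c\psi')(H\oplus0)+\psi''\ell\ell^T\succ0,\qquad L''(0)=H\oplus m .$$
Also $f(0)=0$, $f_0'(0)=(0,1-\lambda)$ and $f'(0)=(0,-\lambda)$. This identifies $\hat x$ and $\Lambda$.

Write $h_k=h(v^k)=\xi^2q^{2k}/2$. The argument of $\psi$ vanishes at $x^k$, so
$$L'(x^k)=(Hv^k,0),\qquad e_k=[1+(1-\lambda)c]h_k,\qquad f(x^k)=(1-\lambda c)h_k=-\sigma ch_k/\alpha<0 .$$
This proves Slater's condition and the formula for $e_{k+1}/e_k$. Both functions belong to every activity set.

The last component of $p^k$ is $-\sigma ch_k/\alpha=f(x^k)$. Since $f_0-f=u$, it follows that
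$$\langle f_0'(x^k),p^k\rangle=f(x^k)+\langle f'(x^k),p^k\rangle .$$
Call this number $\beta^k$. Condition (5.4) reads $A_kp^k=-\lambda_kf_0'(x^k)-(1-\lambda_k)f'(x^k)$. Hence $(p^k,\beta^k)$ solves (3.1), and $\beta^k<0$.

Let $Q(t)$ be the increment of the quadratic $h(v)+(1-\lambda)u$ from $x^k$ to $x^k+tp^k$. Then $Q'(0)=\beta^k$, and by (5.1) and (5.2),
$$\alpha Q'(\alpha)=\langle v^{k+1},v^{k+1}-v^k\rangle_H-(1-\lambda)\sigma ch_k=h_k\big[2q(q-1+2\zeta)-(1-\lambda)\sigma c\big]=0 .$$
As $\psi\ge0$, we obtain

$$\phi_k(x^k+tp^k)\ge f_0(x^k+tp^k)-f_0(x^k)\ge Q(t)=t\beta^k\Big(1-\frac t{2\alpha}\Big).\tag{5.5}$$

Both inequalities are equalities at $t=\alpha$. Indeed, the $\psi$ term vanishes at $x^{k+1}$, and
$$f(x^{k+1})-[f_0(x^{k+1})-f_0(x^k)]=(1-\alpha)f(x^k)\le0 .$$
So $t=\alpha$ is the unique minimizer, and it satisfies (3.3) because $Q(\alpha)=\alpha\beta^k/2$. Every $t\ge2\alpha$ violates (3.3) because $Q(t)\ge0$. ∎

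**THEOREM 5.2**

For all parameters as in para. 2, there are a problem of $\mathcal P(m,M,\lambda)$ and an Armijo run with $A_{k+2}=A_k$ and
$$T\ge\Theta/88 .$$
The problem has $N\le3$, a unique multiplier vector, and analytic, strictly convex $f_0$ and $f$. If $2\gamma_1\le M$, then every step is also an exact line minimization, and $e_{k+1}/e_k$ is constant.

*Proof.* A) Suppose that $2\gamma_1\le M$, so $\Gamma=M/\gamma_1$. Put
$$a=\frac{\gamma_1}{1-\omega/2},\qquad\tau=\Big(1-\frac{\gamma_1}a\Big)\Big(\frac{\gamma_2}a-1\Big).$$
The definition of $\omega$ gives
$$\gamma_1\le a\le(1+\omega)\gamma_1\le\min\{2\gamma_1,M/2\},\qquad\frac{\gamma_2}a-1\ge\frac{\gamma_2-\gamma_1}{2\gamma_1}.$$
Hence $\tau\ge\omega(\gamma_2-\gamma_1)/(4\gamma_1)\ge0$.

Choose $\alpha\in\{1,\frac12,\dots\}$ with $M/4<a/\alpha\le M/2$. Then $\alpha\Gamma\le8$. For $q\in(0,1]$, the number $b=a(1+q)/\alpha$ satisfies $\max\{m,M/4\}\le b\le M$.

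Consider the inequalities

$$1-q\le\alpha m/\gamma_2,\qquad b\tau\zeta\le m(1-\zeta).\tag{5.6}$$

Both are strict at $q=1$, where $\zeta=0$. The second fails as $q\downarrow\sqrt{1-\alpha\lambda}$, where $\zeta\to\infty$. Fix the largest $q<1$ at which one of them becomes an equality. Both hold at this $q$, and $0<\zeta\le1$.

Take $H=\operatorname{diag}(m,b)$, $U=\operatorname{diag}(1,-1)$ and $\bar v=(y,z)$, with $my^2=1-\zeta$ and $bz^2=\zeta$. Then (5.2) holds. Put $\eta=(1-q)/(\alpha m)$ and
$$d=(\bar v-qU\bar v)/\alpha=(\eta my,\ bz/a).$$
We have

$$\langle H\bar v-\gamma_1d,\ H\bar v-\gamma_2d\rangle=m(1-\zeta)(1-\gamma_1\eta)(1-\gamma_2\eta)-b\tau\zeta\le0.\tag{5.7}$$

To see the sign, note that both factors $1-\gamma_i\eta$ lie in $[0,1]$. By the choice of $q$, either $1-\gamma_2\eta=0$ or $b\tau\zeta=m(1-\zeta)$.

With $r=H\bar v-\gamma_1d$, (5.7) says that $|r|^2\le(\gamma_2-\gamma_1)\langle r,d\rangle$. Put
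$$B=\gamma_1I+rr^T/\langle r,d\rangle,$$
or $B=\gamma_1I$ if $r=0$. Then $B$ has spectrum in $[\gamma_1,\gamma_2]$, and $Bd=H\bar v$. The metrics $A_k=(U^kBU^k)\oplus\gamma_1$ have period two and satisfy (5.4) with $\lambda_k=\lambda-\gamma_1f(x^k)$. For small $\xi$, Lemma 5.1 applies and gives $T=1/\sigma$.

Since $1-q\ge\sigma/2$ and $c\ge1/\lambda$, (5.1) yields $\zeta\ge\sigma/(4\lambda)$. Using (5.6), we obtain
$$\sigma\le2\alpha m/\gamma_2,\qquad\sigma<\alpha\lambda,\qquad\sigma\tau\le4\lambda m/b\le16\lambda m/M .$$
These bound the three terms of $\sigma\Theta$ by $16$, $8$ and $64$, respectively.

B) Suppose that $2\gamma_1>M$, so $\Theta\le2(\gamma_2/m+1/\lambda)$. Let $x=(y,u)\in R^2$, and use (5.3) with $L(x)=\frac m2|x|^2$. Take $A_k=\gamma_2I$ and a strictly feasible $x^0$ with $y^0\ne0$. All iterates are strictly feasible by (3.3), so the algorithm does not stop.

By (3.2), $y^{k+1}=(1-\alpha_km/\gamma_2)y^k$. Since $\lambda e_k\ge L(x^k)$, we get $\rho\ge(1-m/\gamma_2)^2$.

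Next apply (4.4), with $M$ slightly increased but still below $2\gamma_1$. It gives $s_{k+1}\ge(1-\lambda_k)s_k$ for large $k$. Here $\lambda_k\to\lambda$, so (2.2) gives $\rho\ge1-\lambda$. Therefore $T\ge\max\{\gamma_2/(2m),1/\lambda\}\ge\Theta/6$. ∎

The quasi-Newton data proposed in [Kiwiel 1981, para. 4] lead to the secant equation

$$A_k(x^k-x^{k-1})=\sum_j\mu_j^{k-1}\big[g_j'(x^k)-g_j'(x^{k-1})\big].\tag{5.8}$$

Imposing it does not remove the product.

**THEOREM 5.3**

There are absolute constants $0<\gamma_1<\gamma_2$ with the following property. For all sufficiently small $m$ and $\lambda$, some problem of $\mathcal P(m,1,\lambda)$ with $N=4$ has an Armijo run in which (5.8) holds for all $k\ge1$, every step is a unit step and an exact line minimization, and
$$e_{k+1}=(1-m\lambda)e_k .$$

*Proof.* In (5.1) take $\alpha=1$ and $\sigma=m\lambda$, so $\sigma c=m/(1-m)$. All limits below are for $(m,\lambda)\to0$. We have $(1-q)/m\to0$ and $\zeta/m\to1/4$.

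Let $H=\operatorname{diag}(m,1,1)$. Let $U$ fix the first coordinate and rotate the other two through the angle $\nu\in(0,\pi)$ given by
$$\cos\nu=\frac q2-1+\frac{1-q}{4\zeta}\ \longrightarrow\ -\frac12 .$$
Take $\bar v=(y,z,0)$ with $y,z>0$, $z^2=2\zeta/(1-\cos\nu)$ and $my^2=1-z^2$. Then (5.2) holds, $z^2/m\to1/3$ and $my/z\to\sqrt3$. Moreover,
$$\langle\bar v,U^2\bar v\rangle_H=1-4\zeta(1+\cos\nu)=q(1-2\zeta).$$
It follows that

$$\langle v^{k+1},v^k-v^{k-1}\rangle_H=0.\tag{5.9}$$

Extend the formula for $x^k$ to $k=-1$, and form the $4\times2$ matrices
$$S_k=\big[x^{k+1}-x^k,\ \ x^k-x^{k-1}\big],\qquad Y_k=\big[-L'(x^k),\ \ L'(x^k)-L'(x^{k-1})\big].$$
By (5.9), $S_k^TY_k$ is symmetric. We use the multiple secant formula of [Schnabel 1983]:

$$A_k=Y_k(S_k^TY_k)^{-1}Y_k^T+I-S_k(S_k^TS_k)^{-1}S_k^T.\tag{5.10}$$

Provided the inverses exist, $A_kS_k=Y_k$. The first column of this identity is (5.4) with $\lambda_k=\lambda$, and the second is (5.8).

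It remains to check invertibility and bound the spectrum. Multiply $S_k$ and $Y_k$ on the left by $(U^{-k}\oplus1)/(\xi q^kz)$. This changes (5.10) by an orthogonal similarity. Uniformly in $k\ge0$ and $\xi\le1$, the resulting matrices tend to
$$S=\begin{pmatrix}0&0\\-3/2&3/2\\\sqrt3/2&\sqrt3/2\\0&0\end{pmatrix},\qquad Y=\begin{pmatrix}-\sqrt3&0\\-1&3/2\\0&\sqrt3/2\\0&0\end{pmatrix},$$
for which
$$S^TY=\begin{pmatrix}3/2&-3/2\\-3/2&3\end{pmatrix}\succ0 .$$
For $S$ and $Y$, formula (5.10) is a sum of two positive semidefinite matrices. A common null vector has the form $St$ with $Y^TSt=0$, so it is zero. The limit is therefore a fixed positive definite matrix. Choose $\gamma_1,\gamma_2>0$ strictly enclosing its spectrum, and apply Lemma 5.1 with $\xi$ small. ∎

**Remark 5.4.** The problems of Lemma 5.1 also satisfy Kiwiel's strict convexity assumption. His constants are taken over a level set or a neighborhood of $\hat x$, and can be made arbitrarily close to ours by decreasing $\xi$. By (5.5), the same steps are accepted by his Goldstein rule when its parameters enclose $1/2$, and by the feasible direction variant in his Remark 6.6. Direct prediction changes nothing, since either $\alpha=1$ or $\phi_k(x^k+p^k)\ge0$.

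These are worst-case runs with matched starting points and metrics. We do not claim that they are stable under perturbation, or that the usual BFGS recursion generates them.

## 6. RATE OF CONVERGENCE

We now prove the upper bounds for problems of $\mathcal P(m,M,\lambda)$. Each estimate is continuous in $m$, $M$ and $\lambda$, so we may assume the strict inequalities required by Lemma 4.2. Throughout, $k$ is large.

We begin with the guarded rule, which needs no knowledge of these parameters.

**THEOREM 6.1**

Every run with the guarded rule satisfies
$$T\le4\Gamma\Big(\frac{\gamma_2}m+\frac1\lambda\Big).$$

*Proof.* Put $\kappa=\gamma_2/m\ge1$, and recall that $|\theta^k|=w_k+P_k/2$. By (4.3),

$$\lambda_ke_k\le w_k+|A_kp^k|^2/(2m)\le w_k+\kappa P_k/2.\tag{6.1}$$

Eventually $|\theta^k|\le\underline\delta/2$. Then (3.4) and (3.2) give
$$e_{k+1}\le e_k-\alpha_k|\theta^k|,\qquad s_{k+1}\ge(1-\alpha_k)s_k+\alpha_k|\theta^k|\ge(1-\alpha_k\lambda_k)s_k+\alpha_kP_k/2 .$$
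Let $W_k=e_k-\kappa s_k$. These inequalities and (6.1) imply $W_{k+1}\le(1-\alpha_k\lambda_k)W_k$, hence
$$W_{k+1}^+\le\Big(1-\frac\lambda{2\Gamma}\Big)W_k^+ .$$

Next, $\kappa|\theta^k|\ge\lambda_ke_k$ by (6.1), and $\kappa|\theta^k|\ge(1-\lambda_k)(e_k-W_k)$ by (3.2). Adding these gives $2\kappa|\theta^k|\ge e_k-W_k^+$, so
$$e_{k+1}\le\Big(1-\frac1{4\Gamma\kappa}\Big)e_k+\frac{W_k^+}{4\Gamma\kappa}.$$
The last two recursions yield $T\le\max\{2\Gamma/\lambda,\,4\Gamma\kappa\}$. ∎

For Armijo's rule we start from the sum of squared distance and objective error that is standard in the analysis of proximal gradient methods. Subtracting a multiple of the slack produces the threshold $\gamma_1=M/2$.

**THEOREM 6.2**

Suppose that $\mu^0$ is the same for all $\mu\in\Lambda$, or that $\gamma_1\le M/4$, $\gamma_1>M$ or $\gamma_1=\gamma_2$. Then every Armijo run satisfies
$$T\le16\,\Theta/\varepsilon .$$

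*Proof.* Put
$$\omega_1=1-\frac{\gamma_1}{\gamma_2},\qquad\omega_2=\Big(\frac M{2\gamma_1}-1\Big)^+,\qquad D=\frac{\gamma_2-\gamma_1}m,$$
$$C_k=A_k-\gamma_1I,\qquad\pi_k=\langle C_kp^k,p^k\rangle,\qquad R_k=\tfrac{\gamma_1}2|x^k-\hat x|^2 .$$
Since $0\preceq C_k\preceq(\gamma_2-\gamma_1)I$,
$$\langle C_kp^k,\hat x-x^k\rangle\le\tfrac m4|\hat x-x^k|^2+|C_kp^k|^2/m\le\tfrac m4|\hat x-x^k|^2+D\pi_k .$$
Subtract this from (4.3), and insert the result in
$$R_{k+1}\le R_k-\alpha_k\gamma_1\langle p^k,\hat x-x^k\rangle+\alpha_kP_k .$$
We obtain

$$R_{k+1}\le R_k-\alpha_k\Big(\lambda_ke_k+\frac m{2\gamma_1}R_k\Big)+\alpha_k|\beta^k|+\alpha_kD\pi_k.\tag{6.2}$$

A) We always have $\pi_k\le\omega_1P_k\le\omega_1|\beta^k|$. Let $K=(1+D\omega_1)/\varepsilon$ and $V_k=R_k+Ke_k$. By (3.5) and (6.2),

$$V_{k+1}\le V_k-\alpha_k\Big(\lambda_ke_k+\frac m{2\gamma_1}R_k\Big).\tag{6.3}$$

With (4.2) and $\varepsilon\le1/2$, this gives

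$$T\le\frac{2\Gamma}\varepsilon\max\Big\{\frac{1+D\omega_1}\lambda,\ \frac{\gamma_1}m\Big\}.\tag{6.4}$$

No assumption on the variation of $\mu^0$ was used. This proves the theorem when $\omega=\omega_1$, and in particular when $\gamma_1\le M/4$ or $\gamma_1=\gamma_2$.

B) Let $\gamma_1>M$. By Lemma 4.2, the unit step eventually satisfies (3.4). The two rules then coincide, and Theorem 6.1 applies.

C) In the remaining case $\omega=\omega_2$, and $\mu^0$ has a single value $\hat\lambda\ge\lambda$ on $\Lambda$. If $\hat\lambda\ge1/4$, apply (6.4) with $1/4$ in place of $\lambda$. Since $1+D\le\gamma_2/m$, this gives $T\le8\Theta/\varepsilon$.

Suppose that $\hat\lambda<1/4$. Then $f(\hat x)=0$, and eventually $\hat\lambda/2\le\lambda_k\le2\hat\lambda$. By (2.2) and (3.2),
$$s_k\le2\hat\lambda e_k,\qquad\lambda_ks_k\le4\hat\lambda w_k .$$
Also $P_k-\frac M2|p^k|^2\ge\pi_k-\omega_2P_k$. Hence (4.4) yields
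$$\alpha_k\pi_k\le s_{k+1}-s_k+\alpha_k(4\hat\lambda+\omega_2)|\beta^k| .$$
Now take
$$K=(1+D\omega_2+4D\hat\lambda)/\varepsilon,\qquad V_k=R_k+Ke_k-Ds_k .$$
By (3.5) and (6.2), inequality (6.3) holds again. Furthermore $\frac34Ke_k\le V_k\le R_k+Ke_k$. Therefore
$$T\le2\Gamma\max\Big\{\frac{2K}{\hat\lambda},\frac{2\gamma_1}m\Big\}\le\frac{4\Gamma}\varepsilon\Big(\frac{1+D\omega_2}\lambda+\frac{4\gamma_2}m\Big)\le\frac{16\,\Theta}\varepsilon .\qquad∎$$

**COROLLARY 6.3**

If the metrics of an Armijo run converge, then $T\le(2\Gamma/\varepsilon)\max\{\gamma_2/m,1/\lambda\}$, whether or not the multipliers are unique.

*Proof.* Let $A_k\to A$, and use the coordinates $A^{1/2}x$. The run becomes a run on a problem of $\mathcal P(m/\gamma_2,M/\gamma_1,\lambda)$ whose metrics tend to $I$. Apply (6.4), which does not require $m\le\gamma_1$, to its tails, and let both spectral bounds tend to one. ∎

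**Remark 6.4.** For exact line searches, Theorem 5.2 and (1.1) determine the order of the worst case when $2\gamma_1\le\gamma_2$ and $4\gamma_1\le M$, under Kiwiel's assumptions. We have not proved the upper bound of Theorem 6.2 for exact line searches over the whole parameter range.
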